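# Fault-Tolerant Multi-Agent Optimization without Synchrony: One Search for Every Crash Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize a sum of convex costs while up to $f$ of them may crash. Su and Vaidya asked for an optimum of
$$\sum_{i\in\mathcal N}h_i(x)+\sum_{i\in\mathcal F}\alpha_ih_i(x),\qquad 0\le\alpha_i\le1,$$
where $\mathcal N$ and $\mathcal F$ are the non-faulty and the crashed agents. They solved this problem in the limit for scalar costs in synchronous systems, and remarked that asynchrony makes it unsolvable.

We show that, with unbounded memory, the scalar problem is solvable in the limit in asynchronous systems too. We then determine its price in gradient evaluations. Let $B=\sum_{j\le f}\binom{n-1}{j}$. Suppose that $n>2f$ and that each cost has an optimum in $[0,1]$. For fixed $n,f$ and $\epsilon\to0$, the best deterministic algorithm whose estimates eventually stay within distance $\epsilon$ of a solution makes
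$$(1+o(1))\,B\log_2(1/\epsilon)$$
evaluations per agent in the worst case. Running a separate binary search for every possible crash set is therefore asymptotically optimal, although one search suffices under synchrony.

For smooth convex costs in dimension $O(n^4)$, a total of $B$ evaluations is needed already at an inverse polynomial accuracy in function value. This holds even if each non-faulty agent is only promised weight at least $1/n$, and it extends to randomized algorithms that are correct with probability one. For $n=3f+1$, the number $B$ is exponential in $n$.

## 1 System Model and Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a complete asynchronous network, and $1\le f<n$. In one *step*, an agent receives some pending messages, may evaluate the gradient of its own cost at one point, updates its state, and sends messages. Evaluations are the only access to the costs. The state of agent $j$ includes an estimate $x_j$. Memory and message size are unrestricted, and algorithms are deterministic unless stated otherwise.

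In an execution, the set $\mathcal F$ of agents that take finitely many steps has size at most $f$. The other agents form $\mathcal N$, and all messages between them are eventually delivered. Every finite run extends to an execution without crashes. We write $[k]=\{1,\dots,k\}$.

As in [1], each cost $h_i:\mathbb R\to\mathbb R$ is *admissible*: it is convex, its set of optima is non-empty and compact, and its derivative is bounded by $L$ and $L$-Lipschitz. A function is *valid* if it has the form
$$C\Big(\sum_{i\in\mathcal N}h_i+\sum_{i\in\mathcal F}\alpha_ih_i\Big),\qquad 0\le\alpha_i\le1,$$
where $C$ makes the weights sum to one. Let $Y$ be the set of all optima of valid functions. It is closed, because the weights range over a compact set and the derivatives are continuous.

**Problem 1** [1]. The estimates of the non-faulty agents must agree in the limit, and their distance to $Y$ must tend to zero.

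The last section of [1] argues that Problem 1 has no asynchronous solution, since slow agents cannot be told from crashed ones. That argument applies when agents must commit to an output. It does not cover all algorithms that keep revising their estimates.

To measure the effort needed, let $0<\epsilon\le1/2$ and assume that every $h_i$ has an optimum in $[0,1]$. An algorithm is *$\epsilon$-accurate* if, in every execution, all non-faulty estimates eventually stay within distance $\epsilon$ of $Y$. Its *work* is the largest number of evaluations made by one agent, over all inputs and executions. Messages are free, and agents need not know when their estimates are final.

Let $W(n,f,\epsilon)$ be the least work of an $\epsilon$-accurate algorithm, and put
$$T=\lceil\log_2(1/\epsilon)\rceil,\qquad B=B(n,f)=\sum_{j=0}^{f}\binom{n-1}{j}.$$
Thus $B$ counts the crash sets that a live agent must consider possible. If $n=3f+1$, then $B\ge3^f$.

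Our results are these.

- (Theorem 1) Problem 1 is solvable asynchronously for every $f<n$.
- (Theorems 2 and 3, Corollary 1) Let $n>2f$ and $\epsilon\to0$. For fixed $n$ and $f$, the optimal work is $(1+o(1))BT$. For fixed $f$ and $n\ge T$, it is $\Theta(T^{f+1}/\log^fT)$. Uniformly in $n$ and $f$, we determine it up to a polynomial.
- (Theorem 4) For smooth convex costs in dimension $401n^4$, function-value accuracy $(5n^2)^{-5}$ requires $B$ evaluations in total.

Our algorithms provide agreement, while our lower bounds do not assume it. The expensive executions contain no crash at all.

Section 2 reviews earlier work and Section 3 gives the algorithms. Sections 4 and 5 prove the lower bounds for scalar and vector arguments. Section 6 discusses their limits.

## 2 Related Work

The closest work is that of Su and Vaidya [1], who introduced Problem 1 and solved it synchronously. For asynchronous systems they state a weaker guarantee: some $n-f$ agents receive weight at least $1/n$. Their Part IV [2] treats synchronous directed networks and asks that $\gamma$ non-faulty agents receive weight at least $\beta$. We know of no earlier asynchronous algorithm or work bound for Problem 1.

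Other asynchronous results make different demands. Liu, Gupta and Vaidya [3] skip stragglers and bound the resulting error by assuming redundancy among the costs. Attiya and Schiller [4] tolerate crashes when all processes sample one common objective. Delay-tolerant methods such as [5] converge to the optimum of the full sum, provided that every agent keeps responding. The lower bounds in [6] measure elapsed time for a fixed objective. Here the objective depends on which agents are alive, and waiting costs nothing.

We borrow several ideas. Correctness without termination is the requirement of stabilizing consensus [7]. Counting work under failures follows [8], and the counters in Algorithm 2 are the heartbeats of [9]. Both lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [10]. Section 5 spreads a chain of hidden directions over several functions, as in [11, 12]. What we add is a schedule, with inputs to match, under which the work done for one crash set does not spare the work for the next.

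## 3 Asynchronous Algorithms for Problem 1

Call a point $x$ *low* if $\sum_{i\in S}h_i'(x)\le0$ for some $S$ with $\mathcal N\subseteq S\subseteq\mathcal V$. Call it *high* if $\sum_{i\in S}h_i'(x)\ge0$ for some such $S$.

**Lemma 1.** *If $a\le b$, $a$ is low and $b$ is high, then $[a,b]$ meets $Y$.*

The proof is in Appendix A. By this lemma, a binary search may use different sets of agents at different points. When all costs have an optimum in $[0,1]$, the point $0$ is low and $1$ is high. Synchronous agents can agree by flooding on the gradients reported at each midpoint, so they need only $T$ evaluations each.

### 3.1 Algorithm 1: Exact Solution in the Limit

Here the optima may lie anywhere in $\mathbb R$. Fix an increasing homeomorphism $\tau:(0,1)\to\mathbb R$ and an enumeration $v_1,v_2,\dots$ of the dyadic rationals in $(0,1)$. Each agent keeps a table with at most one entry for each agent and each dyadic rational.

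---
**Algorithm 1** for agent $j$, iteration $t\ge1$

**Step 1.** Enter $h_j'(\tau(v_t))$ in the table under $v_t$. Merge all tables received so far, and send the result to everyone.

**Step 2.** Halve $[0,1]$ a total of $t$ times. At midpoint $v$, keep the left half if the entries under $v$ have a non-negative sum, and the right half otherwise. Set $x_j$ to the image under $\tau$ of the midpoint of the last interval.

---

**Theorem 1.** *For every $f<n$ and all admissible costs, the non-faulty estimates of Algorithm 1 converge to a common point of $Y$.*

*Proof.* An entry that reaches one non-faulty table reaches all of them. Hence, for each $v$, the entries under $v$ are eventually constant and identical in all non-faulty tables. They come from a superset of $\mathcal N$. For each $l$, the first $l$ halvings therefore stabilize on one interval $[a_l,b_l]$. These intervals shrink to a point $v^*$.

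Every $h_i'(\tau(v))$ is negative for $v$ near $0$ and positive for $v$ near $1$. So $0<a_l<b_l<1$ for large $l$, and the estimates converge to $\tau(v^*)$. For such $l$, the point $\tau(a_l)$ is low and $\tau(b_l)$ is high. Since $Y$ is closed, Lemma 1 gives $\tau(v^*)\in Y$. $\square$

### 3.2 Algorithms 2 and 3: Bounded Work

For $n>2f$, asynchronous message passing can simulate an atomic snapshot object [13, 14]. We use it as a *board*. An agent can post a record or read the whole board. Operations take effect atomically in one linear order, and every operation of a non-faulty agent completes.

For $F\subseteq\mathcal V$ with $|F|\le f$, let *search $F$* be the bisection of $[0,1]$ that makes $T$ halvings according to the sign of $\sum_{i\notin F}h_i'$. Any agent can replay it as far as the gradients on the board allow.

---
**Algorithm 2** for agent $j$, repeated forever

**Step 1.** Increment a personal counter on the board, and read the board.

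**Step 2.** For each unfinished search $F$ with $j\notin F$, evaluate and post $h_j'$ at its current midpoint, unless this has already been done.

**Step 3.** Among the finished searches, if any, choose the $F$ whose members have the least total counter, breaking ties in a fixed order. Set $x_j$ to the midpoint of its last interval.

---

The next algorithm shares work between crash sets. Fix an integer $r\ge1$ and let $q=2^{\lceil T/r\rceil}$. A *task* is named by a finite sequence $\sigma$ over $\{0,\dots,f\}$ and has an interval. The empty sequence has the interval $[0,1]$. A task is *final* if its interval has length at most $2^{-T}$.

The *test points* of a non-final task cut its interval into equal pieces: two if $\sigma$ ends in $f$, and $q$ otherwise. An agent *answers* $\sigma$ by posting its gradients at these points in one record labelled $\sigma$.

For $0\le e\le f$, the task $\sigma e$ is defined once $n-e$ agents have answered $\sigma$. Add up the first $n-e$ answers. The interval of $\sigma e$ is the piece ending at the first test point with a non-negative sum, or the last piece if there is no such point.

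---
**Algorithm 3** for agent $j$, repeated forever

**Step 1.** Read the board and start at the empty task. While the current task $\sigma$ is non-final, has been answered by $j$, and lacks exactly $e\le f$ answers, move to $\sigma e$.

**Step 2.** If the task reached is final, set $x_j$ to the midpoint of its interval. Otherwise answer it, unless this has already been done.

---

**Theorem 2.** *For $n>2f$, Algorithms 2 and 3 are $\epsilon$-accurate, and in each the non-faulty estimates are eventually equal and constant. Moreover,*
$$W(n,f,\epsilon)\le U:=\min\Big\{BT,\ \min_{r\ge1}\binom{r+f-1}{f}\big(2^{\lceil T/r\rceil}+T\big)\Big\}.$$

*Proof.* **Algorithm 2.** An agent takes part in $B$ searches, so its work is at most $BT$. The set of finished searches is eventually constant and contains search $\mathcal F$. The total counter of $F$ is eventually constant if $F\subseteq\mathcal F$, and tends to infinity otherwise. All non-faulty agents thus settle on the same $F\subseteq\mathcal F$. Lemma 1 applies to the last interval of that search.

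**Algorithm 3.** An agent answers $\sigma e$ only after answering $\sigma$. In any one reading of the board, the number of missing answers therefore cannot decrease along the walk. So only non-decreasing sequences are ever reached.

A non-final task that does not contain the symbol $f$ has at most $r-1$ symbols, because $q^r\ge2^T$. There are at most $\binom{r+f-1}{f}$ such non-decreasing sequences, and each costs $q-1$ evaluations. Every other non-final task reached consists of one of these followed by between $1$ and $T$ copies of $f$, and costs one evaluation. This proves the work bound.

In particular, the board eventually stops changing. If all non-faulty agents then reach a non-final task, they have all answered it, since otherwise one would post again. They all move to the same next task, whose interval is computed from a superset of $\mathcal N$. By induction they reach the same final task, with a low left end and a high right end. Lemma 1 finishes the proof. $\square$

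## 4 Lower Bound for Scalar Costs

Fix an $\epsilon$-accurate algorithm with finite work $W$, and integers $1\le m\le n-1$ and $0\le r\le m$. Define
$$\mathcal L(m,r)=\{F\subseteq[m]:m-r\le|F|\le f\},\qquad R=m(mW+2).$$

The adversary delays each set in $\mathcal L(m,r)$ in turn, until the other agents have located the solution without it. A returning agent then moves the solution to an unexplored interval.

The adversary maintains a finite run and an input consistent with that run. It may change an agent's gradient wherever that agent has made no evaluation. To *run* a set of agents means to give them steps in round-robin order, delivering all their pending messages.

### 4.1 The Inputs

Let
$$w=\Big\lfloor\frac1{3\epsilon(m+1)R^r}\Big\rfloor,\qquad M=(m+1)R^rw,$$
and assume for now that $w\ge1$. We measure positions in units of $1/M$. The interval $[0,1]$ becomes $[0,M]$, and the accuracy becomes $\epsilon M\le1/3$.

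Each gradient $g_i$ is given by non-decreasing values at $0,1,\dots,M$, with $g_i(0)\le0\le g_i(M)$. We set $g_i(-1)=g_i(0)-1$ and $g_i(M+1)=g_i(M)+1$, interpolate linearly, and extend by constants. All values will be at most $(4n)^M+1$ in magnitude. One common scaling factor, fixed in advance, therefore makes all these inputs admissible. We omit it.

Let $s(0)=0$ and $s(x)=(4n)^x$ for integers $x\ge1$. Initially the gradients have the *default* values
$$g_k=s\quad(k\le m),\qquad g_i=0\quad(m<i<n),\qquad g_n=s-\tfrac12s(M).$$
The rapid growth of $s$ will keep the algorithm from profiting from fractional weights $\alpha_i$.

**Definition 1.** Let $1\le k\le m+1$, $F\subseteq[k-1]$, $|F|\le f$, and $\rho:=r-(k-1-|F|)\ge0$. Let $[a,b]\subseteq[0,M]$ have integer ends and length $(m+2-k)R^\rho w$. The adversary is in *position $(k,F,[a,b])$* if:

- (P1) The agents in $F\cup\{k,\dots,m\}\cup\{n\}$ have default values on $[a,b]$.
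- (P2) The agents in $\{k,\dots,m\}\cup\{n\}$ have made no evaluation in $(a,b)$.
- (P3) $\sum_{i\in[k-1]\setminus F}g_i=\frac12\big(s(M)-s(b)\big)$ throughout $[a,b]$.

At the start, the adversary is in position $(1,\emptyset,[0,M])$.

### 4.2 The Adversary

**Lemma 2.** *From position $(m+1,F,[a,b])$, the adversary can force agent $n$ to make at least $\log_2\frac{w+1}3$ evaluations. It gives no step to $F$, and it changes only $g_n$, inside $(a,b)$.*

*Proof.* For an integer $z$ with $a\le z<b$, let $I_z$ be the input obtained by setting $g_n=g_n(a)$ on $[a,z]$ and $g_n=g_n(b)$ on $[z+1,b]$. Suppose that $\mathcal F=F$. By (P1) and (P3), the unnormalized derivative of any valid function is at most
$$(f+1)s(b-1)-\tfrac12s(b)<0$$
at $z$, and at least $\frac12s(b)>0$ at $z+1$. Hence $Y\subseteq(z,z+1)$ under $I_z$.

The adversary keeps an integer interval $[l,u]$, initially $[a,b]$, such that every $I_z$ with $l\le z<u$ is consistent with the run. This holds initially by (P2). These inputs agree outside $(l,u)$.

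While $u-l\ge3$, the adversary runs $\mathcal V\setminus F$. Agent $n$ must eventually request an evaluation at some $x\in(l,u)$. Otherwise $I_l$ and $I_{u-1}$ would have the same infinite execution with $\mathcal F=F$. The estimate of agent $n$ would then be within $1/3$ of both $(l,l+1)$ and $(u-1,u)$, which is impossible.

Before replying, the adversary replaces $[l,u]$ by the longer of $[l,\lfloor x\rfloor]$ and $[\lceil x\rceil,u]$. The quantity $u-l+1$ shrinks by a factor of at most two. It starts at $w+1$ or more and ends at $3$ or less, which gives the count. At the end the adversary adopts $I_l$. $\square$

**Lemma 3.** *From position $(k,F,[a,b])$, the adversary can apply Lemma 2 successively, once for every $F'\in\mathcal L(m,r)$ with $F'\cap[k-1]=F$. It gives no step to $F$, and it changes only $g_k,\dots,g_m,g_n$, inside $(a,b)$.*

*Proof.* We use downward induction on $k$. The case $k=m+1$ is Lemma 2. For $k\le m$, put $c=a+R^\rho w$, so that $c<b$.

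**Phase (i): agent $k$ is delayed.** If $|F|=f$, no relevant $F'$ contains $k$, and we skip this phase. Otherwise the adversary is also in position $(k+1,F\cup\{k\},[c,b])$. Induction handles all $F'$ that contain $k$.

Afterwards, $g_k$ is unchanged and agent $k$ has still made no evaluation in $(a,b)$. All agents named in (P1) still have default values on $[a,c]$.

**Phase (ii): agent $k$ returns.** If $\rho=0$, every relevant $F'$ contains $k$, and we are done. Otherwise let $w'=(m+1-k)R^{\rho-1}w$. Since $(mW+2)w'\le R^\rho w$, the $mW+1$ intervals
$$[a+lw',\,a+(l+1)w'],\qquad l=1,\dots,mW+1,$$
lie in $(a,c]$. The agents $k+1,\dots,m,n$ have made at most $mW$ evaluations in total. So one of these intervals, $[a',b']$, has none of those evaluations in its interior. Set
$$g_k(x)=\tfrac12\big(s(b)-s(b')\big)\qquad\text{for integers }a'\le x\le b-1.$$

This value lies between $s(b)/4$ and $s(b)$, and $s(a'-1)\le s(b)/4$. Thus $g_k$ remains non-decreasing. It changes only inside $(a,b)$, so the input remains consistent with the run. On $[a',b']$ we now have
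$$\sum_{i\in[k]\setminus F}g_i=\tfrac12\big(s(M)-s(b')\big).$$
The adversary is therefore in position $(k+1,F,[a',b'])$. Induction handles all $F'$ that do not contain $k$. $\square$

**Theorem 3.** *Let $1\le m\le n-1$ and $0\le r\le m$. Every deterministic $\epsilon$-accurate algorithm with finite work $W$ satisfies*
$$W\ \ge\ |\mathcal L(m,r)|\cdot\log_2\frac{1}{9\epsilon(m+1)\big(m(mW+2)\big)^r}.\tag{1}$$

*Proof.* If $w=0$, the logarithm is negative. Otherwise apply Lemma 3 to the initial position, and use $w+1>1/(3\epsilon(m+1)R^r)$. The resulting finite run extends to an execution without crashes, in which agent $n$ makes at most $W$ evaluations. $\square$

**Corollary 1.** *Let $n>2f$ and $W=W(n,f,\epsilon)$.*

1. *For fixed $n,f$ and $\epsilon\to0$, we have $BT-O(\log T)\le W\le BT$.*
2. *For fixed $f$, $n\ge T$ and $\epsilon\to0$, we have $W=\Theta(T^{f+1}/\log^fT)$.*
3. *There are absolute constants $c,T_0>0$ such that $U^c\le W\le U$ whenever $T\ge T_0$.*

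Appendix B gives the choices of $m$ and $r$.

## 5 Lower Bound for Vector Costs

Theorem 3 needs a very small $\epsilon$ to force all $B$ crash sets. With vector arguments, inverse polynomial accuracy suffices, and the conditions on the weights can be relaxed.

In this section the costs $h_i:\mathbb R^d\to\mathbb R$ are convex with $1$-Lipschitz gradients, and every convex combination of them has an optimum in the unit ball. An evaluation returns both value and gradient.

Let $0<\beta\le1/n$. A point $x$ is *acceptable* if $p(x)\le\min p+\epsilon$ for some convex combination $p=\sum_{i\in\mathcal V}\alpha_ih_i$ with $\alpha_i\ge\beta$ for all $i\in\mathcal N$. Every valid function is such a combination. An algorithm is *$(\beta,\epsilon)$-accurate* if, in every execution, the non-faulty estimates are acceptable from some time on.

### 5.1 The Inputs and the Schedule

Put $m=n-1$, $\delta=1/(6n)$ and $D=400n^3$. Write
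$$x=(y_0,\dots,y_m,z_1,\dots,z_m),\qquad y_k\in\mathbb R^D,\quad z_k\in\mathbb R.$$
This uses fewer than $401n^4$ coordinates, and the costs ignore any others. Let $Q$ be the set where all $\|y_k\|\le1$ and all $z_k\in[0,1]$.

For each $S\subseteq[m]$, draw $u_S$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Let $\ell_S(x)=\langle u_S,y_{\max S}\rangle$, with $\max\emptyset=0$. For non-empty $S$ with $k=\max S$, *constraint $S$* is
$$\phi_S(x):=\ell_{S\setminus\{k\}}(x)-\ell_S(x)-\delta-\frac2\beta\sum_{j<k,\ j\notin S}z_j\ \le\ 0.$$
It passes a large inner product from one hidden direction to the next. A value $z_j\ge\beta$ in the sum switches it off on $Q$.

Let $K_n=\{x\in Q:y_0=u_\emptyset\}$. For $k\le m$, the set $K_k$ starts as $Q$, and we gradually impose on it the constraints with $\max S=k$. It always contains $0$. The costs are
$$h_k=\tfrac12\mathrm{Dist}(x,K_k)^2+\tfrac12(z_k-1)^2,\qquad h_n=\tfrac12\mathrm{Dist}(x,K_n)^2+\tfrac12\sum_{k\le m}z_k^2.$$

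These costs are convex with $2$-Lipschitz gradients. Projection onto $Q$ increases none of them, so every convex combination has an optimum in $Q$. The rescaled costs $h_i(\sqrt{2n}\,x)/(4n)$ therefore belong to our class. We work without rescaling, at accuracy $4n\epsilon$.

When agent $i$ evaluates at $x$, we *record* the projection $\pi$ of $x$ onto $K_i$. A later constraint that holds at $\pi$ changes neither the value nor the gradient at $x$. Call $u_S$ *fresh* if $|\ell_S(\pi)|\le\delta/2$ for every $\pi$ recorded so far.

The adversary has one *stage* for each $S\subseteq[m]$, in increasing order of $\sum_{k\in S}2^{m-k}$. In stage $S$ it does the following.

1. If $u_S$ is not fresh, it aborts.
2. If $S\ne\emptyset$, it imposes constraint $S$.
3. If $m-|S|\le f$, it runs $S\cup\{n\}$ until one evaluation has been made.

Exactly $B$ stages include the third action.

The second action keeps the input consistent with the run. Indeed, agent $k=\max S$ has taken no step since stage $S\setminus\{k\}$ began. Each of its recorded projections $\pi$ was thus covered by both freshness tests, so
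$$|\ell_{S\setminus\{k\}}(\pi)|\le\delta/2,\qquad|\ell_S(\pi)|\le\delta/2,\qquad\text{and hence}\qquad\phi_S(\pi)\le0.\tag{2}$$

At most $B\le2^{n-1}$ projections are recorded before stage $S$, and they are independent of $u_S$. By Hoeffding's inequality,
$$\Pr[u_S\text{ is not fresh}]\le2B\,e^{-D\delta^2/8}\le2^n4^{-n}=2^{-n}.\tag{3}$$

### 5.2 Every Crash Set Costs an Evaluation

**Lemma 4.** *If the algorithm is $(\beta,\epsilon)$-accurate and $\epsilon\le(\beta/(5n))^5$, then every stage ends.*

*Proof.* Suppose that stage $S$ runs forever without an evaluation. This is an execution with $\mathcal F=F:=[m]\setminus S$. Put $P_k=S\cap[k]$ and $S_k=P_{k-1}\cup\{k\}$. For $k\in S$, constraint $S_k$ has already been imposed.

**Choosing the input.** For each $k\in F$, replace $u_{S_k}$ by a fresh vector, which exists by (3), and impose constraint $S_k$. Agent $k$ has taken no step since stage $P_{k-1}$ began. So (2) applies, and the execution is unchanged. It also stays unchanged if we reverse the sign of $u_S$ or of any of these new vectors.

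These signs give finitely many inputs. A sufficiently late estimate $x$ of agent $n$ is acceptable for all of them. Choose the signs so that
$$\ell_S(x)\le0,\qquad\ell_{S_k}(x)\le0\quad(k\in F).\tag{4}$$
Let $p=\sum_i\alpha_ih_i$ witness that $x$ is acceptable for this input.

**The minimum of $p$.** Define $x^*\in K_n$ by
$$y_0^*=u_\emptyset,\qquad y_k^*=u_{S_k},\qquad z_k^*=\frac{\alpha_k}{\alpha_k+\alpha_n}.$$
It satisfies each constraint $S_k$, because $\ell_{S_k}(x^*)=1$.

Any other imposed constraint $S'$ comes from an earlier stage, so the least element $j$ on which $S'$ and $S$ differ lies in $S\setminus S'$. Moreover $j<\max S'$, since otherwise $S'=S_{\max S'}$. As $z_j^*\ge\alpha_j\ge\beta$, constraint $S'$ holds at $x^*$ too. Hence $x^*$ lies in every $K_i$, and
$$p(x)-p(x^*)=\frac12\sum_{i\in\mathcal V}\alpha_i\mathrm{Dist}(x,K_i)^2+\frac12\sum_{k\le m}(\alpha_k+\alpha_n)(z_k-z_k^*)^2.$$

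Put $G=2n/\beta$ and $\eta=1/(4G^2)$. Then $4n\epsilon\le\beta\eta^2/2$ and $2G\eta\le\delta$. Since $\alpha_n\ge\beta$, we obtain
$$\alpha_i\mathrm{Dist}(x,K_i)^2\le\beta\eta^2\quad(i\in\mathcal V),\qquad|z_k-z_k^*|\le\eta\quad(k\le m).\tag{5}$$

**Following the chain.** We show by induction on $k$ that
$$\ell_{P_k}(x)\ge1-(3k+1)\delta,\qquad z_j\le2\eta\quad(j\in F\cap[k]).\tag{6}$$
For $k=0$, this follows from $\mathrm{Dist}(x,K_n)\le\eta\le\delta$.

Let $k\ge1$. By induction, $\frac2\beta\sum_{j\in F,\,j<k}z_j\le2G\eta\le\delta$. The function $\phi_{S_k}$ is $G$-Lipschitz and non-positive on $K_k$. Therefore
$$G\cdot\mathrm{Dist}(x,K_k)\ \ge\ \phi_{S_k}(x)\ \ge\ 1-3k\delta-\ell_{S_k}(x).\tag{7}$$

*Case (i): $k\in S$.* Here $S_k=P_k$. By (5), the left side of (7) is at most $G\eta\le\delta$. This gives (6).

*Case (ii): $k\in F$.* Here $P_k=P_{k-1}$, so only $z_k$ needs a bound. By (4), the right side of (7) is at least $1/2$. Then (5) gives $\alpha_k\le4G^2\beta\eta^2=\beta\eta$. Hence $z_k^*\le\eta$ and $z_k\le2\eta$.

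For $k=m$, (6) yields $\ell_S(x)\ge1/2$, which contradicts (4). $\square$

**Theorem 4.** *Let $1\le f<n$, $0<\beta\le1/n$, $d\ge401n^4$ and $\epsilon\le(\beta/(5n))^5$.*

1. *Every deterministic $(\beta,\epsilon)$-accurate algorithm has an execution without crashes in which the agents make at least $B$ evaluations in total.*
2. *Suppose that a randomized algorithm is $(\beta,\epsilon)$-accurate with probability one for each input and schedule. Then, on some fixed input, a scheduler that observes when evaluations occur forces $B$ evaluations with probability at least $1/2$.*

*Proof.* By (3), the adversary aborts in one of its $2^{n-1}$ stages with probability at most $1/2$. Otherwise Lemma 4 gives a run with $B$ evaluations. By (2), it is a run on the final input, which depends only on the vectors $u_S$. This proves part 1.

The argument involves finitely many possible inputs and countably many schedules, namely eventually periodic ones that deliver all pending messages. Almost every setting of a randomized algorithm's coins is therefore accurate on all of them at once. For each such setting, the adversary succeeds with probability at least $1/2$ over the vectors $u_S$. Averaging gives a fixed choice of the vectors as required in part 2. $\square$

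For $n>2f$, $\beta=1/n$ and $\epsilon=(5n^2)^{-5}$, this bound is tight up to a factor polynomial in $n$. In Algorithm 2, replace each bisection by $\lceil1/\epsilon\rceil$ unit steps of gradient descent, from the origin, on the average of the participating costs. This uses at most $nB\lceil1/\epsilon\rceil$ evaluations in total. Synchronous agents can simply restart gradient descent after each crash, so polynomially many evaluations suffice for them.

Leaving out a few live agents, as the formulation in [2] permits, does not remove the obstacle.

**Corollary 2.** *Let $1\le\kappa\le f$ with $\kappa$ dividing $n$, and suppose that weight $\beta$ is required for only $|\mathcal N|-\kappa+1$ non-faulty agents. Then Theorem 4 holds with $B(n/\kappa,\lfloor f/\kappa\rfloor)$ in place of $B$.*

*Proof.* Let each of $n/\kappa$ agents simulate $\kappa$ agents that share its cost. The simulation tolerates $\lfloor f/\kappa\rfloor$ crashes. Every non-faulty group contains an agent of weight at least $\beta$, so Theorem 4 applies. $\square$

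## 6 Discussion and Conclusion

The guarantee of Problem 1 survives asynchrony, but its efficiency does not. For fixed $n>2f$ and small $\epsilon$, the possibility that slow agents have crashed multiplies the scalar work by $(1+o(1))B$. In polynomial dimension, and with $f$ proportional to $n$, it makes the work exponential already at inverse polynomial accuracy.

Theorem 3 concerns deterministic algorithms, gradient evaluations, and distance to $Y$, which is the criterion of [1]. Its inputs have gradients of vastly different sizes. It therefore does not settle the scalar problem for strongly convex costs or for function-value accuracy.

Our algorithms also store much more than those of [1], and they never stop exchanging messages. How little memory an asynchronous solution of Problem 1 can use remains open.

# Appendices

## A Proof of Lemma 1

Let $S$ and $S'$ witness that $a$ is low and $b$ is high. For $\theta\in[0,1]$, put
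$$x_\theta=(1-\theta)a+\theta b,\qquad p_\theta=(1-\theta)\sum_{i\in S}h_i+\theta\sum_{i\in S'}h_i.$$
The function $p_\theta$ gives weight $1$ to each non-faulty agent and a weight in $[0,1]$ to every other agent. So it is a positive multiple of a valid function.

The continuous map $\theta\mapsto p_\theta'(x_\theta)$ is non-positive at $0$ and non-negative at $1$. At a zero of this map, $x_\theta\in Y$. $\square$

## B Proof of Corollary 1

**Part 1.** Theorem 2 gives $W\le BT$. Apply (1) with $m=r=n-1$. Then $|\mathcal L(m,r)|=B$, and the logarithm is $T-O(\log T)$.

**Part 2.** Theorem 2 with $r=\lceil T/\log_2T\rceil$ gives the upper bound. For the lower bound, take $r=\lfloor c_fT/\log_2T\rfloor$ and $m=r+f$, where $c_f>0$ depends only on $f$. For large $T$ we have $m\le n-1$, and the upper bound gives $\log R=O(\log T)$. If $c_f$ is small enough, (1) yields $W\ge\binom{r+f}{f}T/2$.

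**Part 3.** We show that $U\le W^{O(1)}$. Taking $m=1$ and $r=0$ in (1) gives $W\ge T-6$. So we may assume that $W$ is large and $T\le2W$.

Let $r_0=\lfloor T/(16\log_2W)\rfloor$. If $r_0=0$, then $U\le2^T+T\le W^{16}+2W$. Suppose now that $r_0\ge1$. For $1\le r\le r_0$ and $r\le m\le\min\{3W,n-1\}$, we have
$$9(m+1)R^r\le W^{6r}\le2^{3T/8}.$$
For these values, (1) gives $|\mathcal L(m,r)|\le W$.

If $f\ge W$, the choice $m=W$, $r=1$ would give $W+1\le W$. Hence $f<W$. We may thus take $r=\min\{r_0,n-1-f\}\ge1$ and $m=r+f$, which gives $\binom{r+f}{f}\le W$.

If $r=r_0$, then $2^{\lceil T/r\rceil}\le2W^{32}$, so $U\le W(2W^{32}+2W)$.

Otherwise $\binom{n-1}{f}\le W$. Since $f\le(n-1)/2$, we get $B\le(f+1)W\le W^2$, and so $U\le2W^3$. $\square$
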